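\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of Uniform Coverage for Confidence Intervals with Sign-Restricted Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Ketz and McCloskey (2021) gives lower and upper bounds on the uniform asymptotic coverage of their one- and two-sided confidence intervals. We replace its proof by a one-page argument that treats both intervals at once, using a finite-sample inclusion of events and the continuous mapping theorem. Three of the four bounds are proved exactly as stated. The fourth, the lower bound for the two-sided interval, is false in its stated generality, because the length-minimizing critical values can jump as the correlation matrix varies. We prove it under a continuity condition that is both necessary and sufficient within the original assumptions. The condition is automatic when the estimator of interest has correlations of a single sign with the nuisance estimators.

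\bigskip
\noindent\textsc{Keywords: confidence intervals, uniform coverage, sign restrictions, non-negative least squares, plug-in critical values}
\end{abstract}

\section{Introduction}

Suppose that a researcher wants a confidence interval (CI) for one regression coefficient and knows that some other coefficients are non-negative. \citet{KM21}, henceforth KM, use this knowledge to shorten the usual CI. They start from the standard interval of level $1-\alpha+\gamma$ and trim it with the help of the sign-restricted estimates, until its coverage in the Gaussian limit problem is $1-\alpha$ when the restricted coefficients are zero. Their Theorem 1 states that, with an estimated covariance matrix, the coverage of the resulting one- and two-sided CIs lies asymptotically between $1-\alpha$ and $1-\alpha+\gamma$, uniformly over the parameter space.

KM's proof first establishes continuity properties of the critical values by differentiating Gaussian integrals and applying the implicit function and maximum theorems. It then computes limiting coverage in six cases, according to which nuisance parameters diverge, and revisits these cases for the upper bounds. We need none of these steps. We remove the nuisance parameter \emph{before} taking limits, which leaves a single case and makes the upper bounds immediate. We then apply the continuous mapping theorem twice to the same function, once to the data and once to the equation defining the critical value. The only auxiliary fact is that KM's search over subsets of controls is non-negative least squares.

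Our statement differs from KM's in one respect. Their two-sided CI selects a pair of critical values that minimizes expected length, and our lower bound for this CI requires that the selection not make the interval jump as a function of the correlation matrix. KM report a unique and continuous minimizer in their numerical work, but their theorem does not assume this. We show that it must: at their recommended $\alpha=0.05$ and $\gamma=\alpha/10$, every selection jumps somewhere, and any jump produces undercoverage in some model satisfying their assumptions. We therefore prove their theorem on every set of correlation matrices on which it is true. The counterexample is not used in the proof, and we do not claim that it matters in practice.

\subsection{Relationship with the Literature}

The closest work is KM's own proof, which is the only one we know of.\footnote{All references to KM are to the September 2021 arXiv version. We have not compared it with the journal version, \citet{KM25}.} The observation that coverage is lowest when the restricted coefficients vanish is theirs, and they use it in the limit problem. Using such monotonicity at a fixed sample size is familiar from work on moment inequalities \citep[e.g.,][]{AG09,RSW14}. Like KM, we reduce uniformity to convergence along subsequences \citep[see][]{ACG20}. \citet{Cox24} does the same for a different CI under a single inequality.

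That non-negative least squares can be solved by searching over subset regressions is due to \citet{Wat74}, and related Kuhn--Tucker conditions appear in the proof of KM's Proposition 2. Our study of the continuity condition borrows the argument of Berge's maximum theorem and the sign-change argument for monotone likelihood ratios \citep{KR56}. \citet{LP12} discuss size distortions caused by random critical values. In their example the cause is a local parameter that cannot be estimated consistently, whereas in ours it is a discontinuity.

\subsection{Outline of Paper}

Section \ref{sec:limit} defines the CIs in the Gaussian problem and Section \ref{sec:finite} states the coverage theorem. Appendix \ref{app:proof} contains its entire proof. Appendix \ref{app:cont} examines when the continuity condition holds and shows that it cannot be dropped.

We write $\phi$, $\Phi$ and $z_\tau$ for the standard normal density, distribution function and $\tau$-quantile. Inequalities between vectors are elementwise, $\diag(A)$ is the diagonal part of $A$, and $\mathcal R$ is the set of positive definite $(k+1)\times(k+1)$ correlation matrices. Critical values lie in the compact space $[-\infty,\infty]$. Throughout, $0<\gamma<\alpha<1/2$.

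\section{Normal Means Large Sample Problem}\label{sec:limit}

We observe $(Y_\beta,Y_\delta)=(\beta,\delta)+Z$, where $Z=(Z_\beta,Z_\delta)\sim\mathcal N(0,\Omega)$ with $\Omega\in\mathcal R$ known, $\beta$ is a scalar and $\delta\in\mathbb R^k$ is non-negative.

\subsection{Basic Structure}

For $s\subseteq\{1,\dots,k\}$, let $w^{(s)}\in\mathbb R^k$ contain the coefficients of the population regression of $Z_\beta$ on the elements of $Z_\delta$ indexed by $s$, with zeros elsewhere. KM's Algorithms One-Sided$^*$ and Two-Sided$^*$ choose $s_1$ to maximize the explained variance $\Omega_{\beta\delta}w^{(s)}$ subject to $w^{(s)}\ge0$, and $s_2$ to maximize it subject to $w^{(s)}\le0$. Set
\[
w_1(\Omega)=w^{(s_1)}\ge0,\qquad w_2(\Omega)=-w^{(s_2)}\ge0.
\]
The subsets can be tied and can change abruptly with $\Omega$, but the weights cannot.

\begin{proposition}\label{prop:weights}
The vectors $w_1(\Omega)$ and $w_2(\Omega)$ do not depend on how ties are broken and are continuous on $\mathcal R$.
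\end{proposition}

Both of KM's CIs have the form
\begin{equation}\label{eq:CI}
\big[Y_\beta-h_1(Y_\delta,\Omega),\;Y_\beta+h_2(Y_\delta,\Omega)\big],\qquad
h_j(y,\Omega)=\min\{q_j,\;w_j(\Omega)'y+c_j(\Omega)\},
\end{equation}
where the constants $q_1,q_2$ and the measurable critical values $c(\Omega)=(c_1(\Omega),c_2(\Omega))$ satisfy
\begin{align}
P(-q_2\le Z_\beta\le q_1)&=1-\alpha+\gamma,\label{eq:outer}\\
P\big(-h_2(Z_\delta,\Omega)\le Z_\beta\le h_1(Z_\delta,\Omega)\big)&=1-\alpha\qquad\text{for all }\Omega\in\mathcal R.\label{eq:inner}
\end{align}
We call $\Omega$ \emph{regular} if $h_2$ is continuous at $(y,\Omega)$ for every $y\in\mathbb R^k$, so that the upper endpoint of the CI does not jump at $\Omega$.

For an arbitrary pair $c=(c_1,c_2)$, write
\[
H_j=\min\{q_j,\;w_j(\Omega)'Z_\delta+c_j\},\qquad p(c,\Omega)=P(-H_2\le Z_\beta\le H_1),
\]
and call $c$ \emph{feasible} at $\Omega$ if $p(c,\Omega)=1-\alpha$. Since $Z_\beta$ has a density given $Z_\delta$, writing $Z$ as $\Omega^{1/2}$ times a standard normal vector and using bounded convergence shows that $p$ is continuous. It is non-decreasing in $c$ and ranges from $0$ to $1-\alpha+\gamma$, so feasible pairs exist and form a compact set.

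\subsection{One-Sided Confidence Intervals}

The one-sided CI has $q_1=z_{1-\alpha+\gamma}$ and $q_2=c_2=\infty$, with $c_1(\Omega)$ solving \eqref{eq:inner}. Here $h_2\equiv\infty$, so every $\Omega$ is regular.

\subsection{Two-Sided Confidence Intervals}

The two-sided CI has $q_1=q_2=z$, where $z\equiv z_{1-(\alpha-\gamma)/2}$. Its expected length at $\delta=0$ is the continuous function
\[
L(c,\Omega)=E\max\{H_1+H_2,0\}.
\]
Call $c$ \emph{optimal} at $\Omega$ if it minimizes $L(\cdot,\Omega)$ among feasible pairs. KM let $c(\Omega)$ be any optimal pair.\footnote{In their notation, $c_1=c_\ell$, $c_2=c_u$, $w_1'Z_\delta=\tilde Z_2$ and $w_2'Z_\delta=-\tilde Z_3$. They solve \eqref{eq:inner} for $c_1$ and then minimize over $c_2$. When $w_1$ or $w_2$ is zero they define the solution as a limit. This limit is feasible because $p$ is continuous, and all solutions give the same interval by Lemma \ref{lem:deriv} below.}

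\begin{proposition}\label{prop:regular}
For the two-sided CI, $\Omega$ is regular in each of the following cases: (i) $c_2(\cdot)$ is continuous at $\Omega$; (ii) the optimal pair at $\Omega$ is unique; (iii) $\Omega_{\delta\beta}\ge0$ or $\Omega_{\delta\beta}\le0$.
\end{proposition}

Case (iii) covers every problem with $k=1$, as well as the correlation matrices in KM's factorial design examples and application. When the correlations have mixed signs, jumps can be unavoidable.

\begin{proposition}\label{prop:jump}
Let $k=2$, $\alpha=0.05$ and $\gamma=0.005$. However the optimal pairs are selected, some $\Omega\in\mathcal R$ is not regular.
\end{proposition}

\section{Finite Sample Problem}\label{sec:finite}

\subsection{Implementation}

Let $(\hat b_n,\hat d_n)$ estimate $(b,d)\in\mathbb R\times[0,\infty)^k$ and let $\widehat\Sigma_n$ estimate its asymptotic covariance matrix $\Sigma$. With $D_n=\diag(\widehat\Sigma_n)^{-1/2}$, the interval $CI_n$ for $b$ is obtained by evaluating \eqref{eq:CI} at
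\[
Y_n=\sqrt n\,D_n(\hat b_n,\hat d_n),\qquad \widehat\Omega_n=D_n\widehat\Sigma_nD_n
\]
and multiplying the result by $(\widehat\Sigma_{n,bb}/n)^{1/2}$.

\subsection{Asymptotic Properties}

The distribution of the data is indexed by $\lambda=(b,d,\Sigma,F)\in\Lambda$, where $F$ may be infinite-dimensional. We maintain KM's conditions (i)--(v), which can be summarized as follows.

\begin{enumerate}
\item[(A1)] There is $\kappa>0$ such that, for all $\lambda\in\Lambda$, $d\ge0$, the eigenvalues of $\Sigma$ lie in $[\kappa,1/\kappa]$, and $\widehat\Sigma_n$ is almost surely positive definite.
\item[(A2)] Along any sequence or subsequence $\lambda_n\in\Lambda$ for which $\sqrt n(b_n,d_n)$ converges in $[-\infty,\infty]^{k+1}$ and $\Sigma_n\to\Sigma^*$, we have $\widehat\Sigma_n\overset{p}{\to}\Sigma^*$ and $\sqrt n(\hat b_n-b_n,\hat d_n-d_n)\overset{d}{\to}\mathcal N(0,\Sigma^*)$.
\end{enumerate}
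Let $\mathcal R_\Lambda\subset\mathcal R$ be the closure of the set of correlation matrices of the matrices $\Sigma$ occurring in $\Lambda$.

\begin{theorem}\label{thm:main}
Under (A1)--(A2), the one- and two-sided CIs satisfy
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\ \sup_{\lambda\in\Lambda}P_\lambda(b\in CI_n)\le1-\alpha+\gamma.
\end{equation}
The one-sided CI satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \inf_{\lambda\in\Lambda}P_\lambda(b\in CI_n)\ge1-\alpha,
\end{equation}
and so does the two-sided CI if every $\Omega\in\mathcal R_\Lambda$ is regular.
\end{theorem}

No weaker condition on $\mathcal R_\Lambda$ suffices.

\begin{proposition}\label{prop:converse}
If $\Omega$ is not regular for the two-sided CI, then \eqref{eq:lower} fails for some model and estimators satisfying (A1)--(A2) with $\mathcal R_\Lambda=\{\Omega\}$.
\end{proposition}

Together, Propositions \ref{prop:jump} and \ref{prop:converse} disprove the two-sided lower bound as KM state it. Their proof uses upper hemicontinuity to extract a subsequence along which $c_2(\widehat\Omega_n)$ converges almost surely to a constant. Upper hemicontinuity provides a convergent subsequence on each sample path, but the subsequence and its limit can depend on the path, and hence on $\hat b_n$.

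The remedy is simple. Our proof uses \eqref{eq:inner} but never optimality, so both bounds hold for every $\Lambda$ once $c_2(\cdot)$ is chosen continuously and $c_1(\cdot)$ solves \eqref{eq:inner}.\footnote{One choice is the root of $p((\infty,c_2),\Omega)=1-\alpha+\gamma/2$. It is unique by Lemma \ref{lem:deriv}, and therefore continuous in $\Omega$.}

\appendix

\section{Technical Appendix}\label{app:proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
The strictly convex quadratic $Q_\Omega(w)=E(Z_\beta-w'Z_\delta)^2$ has a unique minimizer over $w\ge0$. The minimizer satisfies the normal equations on its support $s$, so it equals $w^{(s)}$ and is one of the candidates in KM's search. Because $Q_\Omega(w^{(s)})=1-\Omega_{\beta\delta}w^{(s)}$ for every $s$, the search returns this minimizer.

Now let $\Omega_n\to\Omega$. The sequence $w_1(\Omega_n)$ is bounded, since each of the finitely many $w^{(s)}$ is continuous in $\Omega$. Passing to the limit in $Q_{\Omega_n}(w_1(\Omega_n))\le Q_{\Omega_n}(w)$ shows that each of its limit points minimizes $Q_\Omega$ over $w\ge0$, and so equals $w_1(\Omega)$. For $w_2$, replace $Z_\beta$ by $-Z_\beta$.
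\end{proof}

We use the continuous mapping theorem in the following form \citep[Theorem 18.11]{vdV98}: if $U_n\overset{d}{\to}U$ in a metric space and $I$ is bounded, measurable and almost surely continuous at $U$, then $EI(U_n)\to EI(U)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $X_n=\sqrt n\,D_n(\hat b_n-b,\hat d_n-d)$. Then $b\in CI_n$ if and only if $-h_2(Y_{n,\delta},\widehat\Omega_n)\le X_{n,\beta}\le h_1(Y_{n,\delta},\widehat\Omega_n)$. We have $Y_{n,\delta}\ge X_{n,\delta}$ because $d\ge0$, and $h_j(y,\Omega)$ is non-decreasing in $y$ and at most $q_j$. Hence, for every $n$ and $\lambda$,
\begin{multline}\label{eq:sandwich}
\big\{-h_2(X_{n,\delta},\widehat\Omega_n)\le X_{n,\beta}\le h_1(X_{n,\delta},\widehat\Omega_n)\big\}\\
\subseteq\{b\in CI_n\}\subseteq\{-q_2\le X_{n,\beta}\le q_1\}.
\end{multline}

If \eqref{eq:upper} or \eqref{eq:lower} failed, it would fail by a fixed margin along some subsequence of parameters $\lambda_n\in\Lambda$. By compactness, (A1), (A2) and Slutsky's lemma, there would be a further subsequence along which
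\[
(X_n,\widehat\Omega_n)\overset{d}{\to}(Z,\Omega),\qquad Z\sim\mathcal N(0,\Omega),
\]
for some fixed $\Omega\in\mathcal R_\Lambda$. It thus suffices to verify the bounds along such subsequences. The probability of the last event in \eqref{eq:sandwich} tends to $1-\alpha+\gamma$ by \eqref{eq:outer}, which proves \eqref{eq:upper}.

For \eqref{eq:lower}, $\Omega$ is regular for either CI. Define
\begin{gather*}
c_*=\lim_{\eta\downarrow0}\ \inf\{c_1(\Gamma):\Gamma\in\mathcal R,\ \|\Gamma-\Omega\|\le\eta\},\\
I(x,\Gamma,t)=\mathbf 1\big\{-h_2(x_\delta,\Gamma)\le x_\beta\le\min\{q_1,\,w_1(\Gamma)'x_\delta+t\}\big\}.
\end{gather*}
The two bounds on $x_\beta$ in $I$ are continuous at $U=(Z,\Omega,c_*)$, by regularity and Proposition \ref{prop:weights}. Almost surely $Z_\beta$ equals neither bound, since it has a density given $Z_\delta$. So $I$ is almost surely continuous at $U$, and we apply the continuous mapping theorem twice.

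First, choose non-random $\Gamma_m\to\Omega$ with $c_1(\Gamma_m)\to c_*$, and let $Z_m\sim\mathcal N(0,\Gamma_m)$. By \eqref{eq:inner},
\[
EI(U)=\lim_{m\to\infty}EI\big(Z_m,\Gamma_m,c_1(\Gamma_m)\big)=1-\alpha.
\]
Second, $t_n=\min\{c_1(\widehat\Omega_n),c_*\}\overset{p}{\to}c_*$ by the definition of $c_*$. Since $I$ is non-decreasing in $t$, the first inclusion in \eqref{eq:sandwich} gives
\[
P_{\lambda_n}(b_n\in CI_n)\ \ge\ EI(X_n,\widehat\Omega_n,t_n)\ \longrightarrow\ EI(U)=1-\alpha.\qedhere
\]
\end{proof}

\section{Continuity of the Two-Sided Critical Values}\label{app:cont}

This appendix concerns only the two-sided CI. Feasible pairs have $c_1,c_2>0$: we have $1/2<p(c,\Omega)\le P(Z_\beta-w_1'Z_\delta\le c_1)$, and similarly for $c_2$.

Call $c_j$ \emph{active} if it is finite and either $w_j\ne0$ or $c_j<z$. An inactive $c_j$ gives $H_j\equiv z$. Call two pairs \emph{equivalent} at $\Omega$ if in each coordinate they are equal or both inactive, that is, if they give the same interval. By Proposition \ref{prop:weights} and compactness, $\Omega$ is regular whenever all limit points of $c(\Gamma)$ as $\Gamma\to\Omega$ are equivalent to $c(\Omega)$.

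The next two lemmata are used for Propositions \ref{prop:regular}--\ref{prop:converse}. Let $f(\cdot\mid Z_\delta)$ be the conditional density of $Z_\beta$, let $\partial_j$ denote differentiation in $c_j$, and let $A_j=\{H_j<z,\ H_1+H_2>0\}$.

\begin{lemma}\label{lem:deriv}
Where $c_1,c_2>0$ and $c_j$ is active, the derivatives
\begin{equation}\label{eq:deriv}
\partial_jL=P(A_j),\qquad \partial_jp=E\big[f\big((-1)^{j-1}H_j\mid Z_\delta\big)\mathbf 1_{A_j}\big]
\end{equation}
exist, are continuous in $c$ and are strictly positive.
\end{lemma}

\begin{proof}
Given $Z_\delta$, the length of $[-H_2,H_1]$ and its probability under $f$ are Lipschitz in $c_j$, uniformly in $Z_\delta$. They are continuously differentiable unless $w_j'Z_\delta+c_j=z$ or $H_1+H_2=0$. The first event is null because $c_j$ is active. The second is null because $H_1+H_2$ is a minimum of finitely many affine functions of $Z_\delta$ with positive intercepts. Bounded convergence gives \eqref{eq:deriv} and continuity.

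For positivity, it suffices that the open set of values of $Z_\delta$ defining $A_j$ be non-empty. If $c_j<z$, it contains $0$. If $w_j\ne0$, then $w_j$ is not a multiple of the other weight vector $w_i$, because both are non-negative while $\Omega_{\beta\delta}w_1=w_1'\Omega_{\delta\delta}w_1$ and $\Omega_{\beta\delta}w_2=-w_2'\Omega_{\delta\delta}w_2$. The set then contains a point $y$ with $w_j'y=-c_j$ and $w_i'y=0$.
\end{proof}

Where both coordinates are active, the feasible pairs therefore form a strictly decreasing, continuously differentiable curve $c_1\mapsto c_2$, along which
\begin{equation}\label{eq:slope}
\frac{\dd L}{\dd c_1}=\partial_1L-\frac{\partial_1p}{r},\qquad r=\frac{\partial_2p}{\partial_2L}.
\end{equation}

\begin{lemma}\label{lem:limit}
If $\Omega_n\to\Omega$ in $\mathcal R$ and $c(\Omega_n)\to c$, then $c$ is optimal at $\Omega$.
\end{lemma}

\begin{proof}
The pair $c$ is feasible by continuity. Let $\tilde c$ be feasible at $\Omega$ and let $\tilde c^\eta=\tilde c+(\eta,\eta)$ with $\eta>0$. By \eqref{eq:outer}, $\tilde c$ has an active coordinate, so $p(\tilde c^\eta,\Omega)>1-\alpha$ by Lemma \ref{lem:deriv}. The same holds at $\Omega_n$ for large $n$, and lowering one coordinate of $\tilde c^\eta$ then gives a feasible pair without raising $L$. Thus $L(c(\Omega_n),\Omega_n)\le L(\tilde c^\eta,\Omega_n)$. Let $n\to\infty$ and then $\eta\to0$.
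\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Case (i) follows from Proposition \ref{prop:weights}, and case (ii) from Lemma \ref{lem:limit}. In case (iii) it suffices, by the same lemma, to show that the optimal pair is unique up to equivalence. By symmetry, assume $\Omega_{\delta\beta}\le0$. Then $w_1=0$, and we may take $c_1\le z$.

If also $w_2=0$, we may take $c_2\le z$, and the problem is to minimize $c_1+c_2$ subject to $\Phi(c_1)+\Phi(c_2)=2-\alpha$. Strict concavity of $\Phi$ on $(0,\infty)$ gives the unique solution $c_1=c_2=z_{1-\alpha/2}<z$.

Otherwise write $w_2'Z_\delta=\rho\zeta$ with $\rho\in(0,1)$ and $\zeta$ standard normal. The regression residual $V=Z_\beta+\rho\zeta$ is independent of $\zeta$. Let $g$ be its $\mathcal N(0,1-\rho^2)$ density. The feasible pairs form a continuous curve over $c_1\in[z_{1-(\alpha+\gamma)/2},z]$, with both coordinates active in the interior. Since $H_1$ and $H_2$ depend only on $\zeta$, we may replace $f(t\mid Z_\delta)$ by $g(t+\rho\zeta)$ in \eqref{eq:deriv}. This gives $r=g(c_2)$ and $\dd L/\dd c_1=-K(c_1,c_2)/g(c_2)$, where
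\begin{equation}\label{eq:K}
K(c_1,c_2)=\int_{-c_2}^\infty\{g(v)-g(c_2)\}\,\frac1\rho\,\phi\Big(\frac{v-c_1}{\rho}\Big)\,\dd v .
\end{equation}
The function $K$ is strictly increasing in $c_2>0$. On the range of integration, the term in braces changes sign once, from positive to negative at $v=c_2$. For $\tilde c_1>c_1$, the ratio $\ell(v)=\phi((v-\tilde c_1)/\rho)/\phi((v-c_1)/\rho)$ is increasing, so $K(\tilde c_1,c_2)\le\ell(c_2)K(c_1,c_2)$. As $c_1$ rises and $c_2$ falls along the curve, it follows that once $K\le0$, we have $K<0$ from then on. So $L$ is strictly decreasing and then strictly increasing, with either part possibly empty, and has a unique minimizer.
\end{proof}

The integral in \eqref{eq:K}, taken over the whole line, equals $\phi(c_1)-g(c_2)$, and its integrand is negative for $v<-c_2$. Hence
\begin{equation}\label{eq:Kbound}
K(c_1,c_2)>\phi(c_1)-g(c_2).
\end{equation}

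\begin{proof}[Proof of Proposition \ref{prop:jump}]
Write $Z_\delta=(\xi,\zeta)$ and consider the positive definite matrices
\[
\Omega(\varepsilon,\rho)=\begin{pmatrix}1&\varepsilon&-\rho\\ \varepsilon&1&1/2\\ -\rho&1/2&1\end{pmatrix},
\qquad 0\le\varepsilon\le0.1,\quad 0\le\rho\le\rho_1\equiv1/\sqrt2 .
\]
Unless $\varepsilon=\rho=0$, the vector $w^{(\{1,2\})}=\frac43(\varepsilon+\rho/2,\,-\rho-\varepsilon/2)$ has mixed signs. So $w_1=(\varepsilon,0)$ and $w_2=(0,\rho)$ throughout.

Suppose that all these matrices are regular. For $\varepsilon,\rho>0$ the selected $c_2$ is then continuous, because $w_2\ne0$. So is the selected $c_1$, because $p$ is continuous and strictly increasing in $c_1$. Thus
\[
x(\varepsilon,\rho)=\{z-c_1(\Omega(\varepsilon,\rho))\}/\varepsilon\in[-\infty,\infty)
\]
is continuous in $\rho$. We show that for small $\varepsilon$ it must pass through any given large value, and that this contradicts optimality.

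\emph{Step 1: small $\rho$.} By Lemma \ref{lem:limit} and the case $w_1=w_2=0$ above, the selected $c_1$ tends to $z_{1-\alpha/2}<z$ as $(\varepsilon,\rho)\to0$. We can therefore fix $\rho_0\in(0,\rho_1)$ such that $x(\varepsilon,\rho_0)\to\infty$ as $\varepsilon\to0$.

\emph{Step 2: the limiting slope.} For $\rho\in[\rho_0,\rho_1]$, let $\bar c$ be the number for which $(z,\bar c)$ is feasible at $\Omega(0,\rho)$. It is finite and unique, and hence continuous in $\rho$. Set $\theta=g(\bar c)$, $B=\{z+\rho\zeta>-\bar c\}$ and, with probabilities computed under $\Omega(0,\rho)$,
\[
J(t,\rho)=\phi(z)P(\xi<t,\,B\mid Z_\beta=z)-\theta P(\xi<t,\,B).
\]
This function is continuous on $(-\infty,\infty]\times[\rho_0,\rho_1]$ and smooth in finite $t$, and $J(\infty,\rho)=K(z,\bar c)$.

Take any sequences $\varepsilon\downarrow0$, $\rho_\varepsilon\to\rho$ and $t_\varepsilon\to t\in(-\infty,\infty]$ such that $c_1=z-\varepsilon t_\varepsilon\to z$. By continuity of $p$, the $c_2$ that makes $(c_1,c_2)$ feasible at $\Omega(\varepsilon,\rho_\varepsilon)$ eventually exists and tends to $\bar c$. Moreover $H_1\to z$, and $H_1<z$ if and only if $\xi<t_\varepsilon$. Bounded convergence in \eqref{eq:deriv} gives $r\to\theta$, $\partial_1L\to P(\xi<t,B)$ and $\partial_1p\to\phi(z)P(\xi<t,B\mid Z_\beta=z)$. By \eqref{eq:slope},
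\begin{equation}\label{eq:limslope}
\dd L/\dd c_1\longrightarrow-J(t,\rho)/\theta .
\end{equation}

\emph{Step 3: $\rho=\rho_1$.} Here $2<z<2.01$. Under $\Omega(0,\rho_1)$, $Z_\beta$ is the sum of the independent $\mathcal N(0,1/2)$ variables $V$ and $-\rho_1\zeta$. Feasibility requires $P(|Z_\beta|\le z,\,V<-c_2)\le\gamma$, whereas
\begin{align*}
P(|Z_\beta|\le z,\,V<-1.55)&\ge P(-2<V<-1.55)\,P(0<-\rho_1\zeta<3)\\
&>0.011\times0.49>\gamma .
\end{align*}
So every feasible pair has $c_2>1.55$, and $g(c_2)<\pi^{-1/2}e^{-1.55^2}<0.052<\phi(z)$. By \eqref{eq:Kbound}, $K>0$ along the feasible curve, and the optimal pairs at $\Omega(0,\rho_1)$ have $c_1\ge z$.

If $x(\varepsilon,\rho_1)\to\infty$ along some sequence $\varepsilon\to0$, then the selected $c_1$ is eventually below $z$ and tends to $z$ by Lemma \ref{lem:limit}. The first order condition $\dd L/\dd c_1=0$ and \eqref{eq:limslope} then give $K(z,\bar c)=0$, which we have just excluded. Thus $\limsup_{\varepsilon\to0}x(\varepsilon,\rho_1)<\infty$.

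\emph{Step 4: the contradiction.} Fix a real $t$ above this limit superior. By Step 1 and the intermediate value theorem, for each small $\varepsilon$ there is $\rho_\varepsilon\in[\rho_0,\rho_1]$ with $x(\varepsilon,\rho_\varepsilon)=t$. Pass to a sequence $\varepsilon\to0$ along which $\rho_\varepsilon$ has a limit $\rho(t)$. For any real $u$, moving along the feasible curve from the optimum $c_1=z-\varepsilon t$ to $c_1=z-\varepsilon u$ cannot lower $L$. The convergence in \eqref{eq:limslope} holds along all convergent sequences $t_\varepsilon$, so it is uniform on bounded intervals. Dividing the change in $L$ by $\varepsilon$ and taking limits yields
\[
\int_t^uJ(v,\rho(t))\,\dd v\ge0\qquad\text{for all }u\in\mathbb R .
\]
Hence $J=0$ and $\partial J/\partial t\ge0$ at $(t,\rho(t))$. Under $\Omega(0,\rho)$, $\xi$ is independent of $Z_\beta$ and $P(B\mid\xi=t)\ge P(\zeta>0\mid\xi=t)=\Phi(t/\sqrt3)$. Therefore
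\[
0\le\partial J/\partial t\le\phi(t)\big\{\phi(z)-\theta\,\Phi(t/\sqrt3)\big\}.
\]
Finally, let $t\to\infty$ along a sequence for which $\rho(t)$ converges. At the limiting value of $\rho$ we obtain $K(z,\bar c)=0$ and $g(\bar c)=\theta\le\phi(z)$. This contradicts \eqref{eq:Kbound}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Since $\Omega$ is not regular, there are $\Omega_n\to\Omega$ such that $c(\Omega_n)$ converges to a pair $\tilde c$ that is not equivalent to $c=c(\Omega)$. Both pairs are feasible at $\Omega$. Their coordinatewise minimum $c\wedge\tilde c$ lies strictly below one of them in an active coordinate, so $p(c\wedge\tilde c,\Omega)<1-\alpha$ by Lemma \ref{lem:deriv}.

Let the data be i.i.d.\ $\mathcal N((b,d),\Omega)$ with $b\in\mathbb R$ and $d\ge0$, and let $(\hat b_n,\hat d_n)$ be the sample mean. Set $\widehat\Sigma_n=\Omega_n$ if the CI computed with covariance matrix $\Omega$ contains zero, and $\widehat\Sigma_n=\Omega$ otherwise. Then (A1)--(A2) hold and $\mathcal R_\Lambda=\{\Omega\}$. At $(b,d)=0$, $CI_n$ covers $b$ exactly when the CIs computed with $\Omega$ and with $\Omega_n$ both do. Since $Y_n\sim\mathcal N(0,\Omega)$, the probability of this event tends to $p(c\wedge\tilde c,\Omega)<1-\alpha$ by Proposition \ref{prop:weights} and bounded convergence.
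\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrews et~al.(2020)]{ACG20}
Andrews, D.~W.~K., Cheng, X., and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics}, 218, 496--531.

\bibitem[Andrews and Guggenberger(2009)]{AG09}
Andrews, D.~W.~K. and Guggenberger, P. (2009). Validity of subsampling and ``plug-in asymptotic'' inference for parameters defined by moment inequalities. \emph{Econometric Theory}, 25, 669--709.

\bibitem[Cox(2024)]{Cox24}
Cox, G.~F. (2024). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962, revised August 2026.

\bibitem[Karlin and Rubin(1956)]{KR56}
Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Annals of Mathematical Statistics}, 27, 272--299.

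\bibitem[Ketz and McCloskey(2021)]{KM21}
Ketz, P. and McCloskey, A. (2021). Short and simple confidence intervals when the directions of some effects are known. arXiv:2109.08222.

\bibitem[Ketz and McCloskey(2025)]{KM25}
Ketz, P. and McCloskey, A. (2025). Short and simple confidence intervals when the directions of some effects are known. \emph{Review of Economics and Statistics}, 107, 820--834.

\bibitem[Leeb and P\"otscher(2012)]{LP12}
Leeb, H. and P\"otscher, B.~M. (2012). Testing in the presence of nuisance parameters: Some comments on tests post-model-selection and random critical values. arXiv:1209.4543.

\bibitem[Romano et~al.(2014)]{RSW14}
Romano, J.~P., Shaikh, A.~M., and Wolf, M. (2014). A practical two-step method for testing moment inequalities. \emph{Econometrica}, 82, 1979--2002.

\bibitem[van~der Vaart(1998)]{vdV98}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

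\bibitem[Waterman(1974)]{Wat74}
Waterman, M.~S. (1974). A restricted least squares problem. \emph{Technometrics}, 16, 135--136.

\end{thebibliography}

\end{document}
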